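\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathcal R}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title[Partial null-controllability of coupled equations]
{Partial null-controllability of coupled diagonalizable evolution equations: exact conditions and minimal time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a triangular pair of evolution equations with a one-dimensional control. Each diagonal generator has a Riesz basis of eigenvectors, and the coupling is any bounded operator. We give a necessary and sufficient condition for partial null-controllability, which removes the series hypothesis from Shklyar's criterion. Under summability conditions of parabolic type on the eigenvalues we compute the minimal time. For two heat equations coupled by a coefficient $\alpha(x)$, the second one being uncontrolled, we find all admissible $\alpha$ for the force $xu(t)$ on $(0,\pi)$ and for controls distributed on finitely many subintervals. In a smooth bounded domain of dimension at least two, with an interior control region whose exterior is connected and whose boundary has measure zero, $\alpha$ is admissible if and only if it is constant outside that region.
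\end{abstract}

\maketitle
\tableofcontents

\textbf{AMS Subject Classification}: 93B05, 93B60, 35K40

\section{Introduction and problem statement}

In many control problems only one part of the state has to be brought to rest. The remaining part may be of no interest, or out of reach of the control. It still acts on the first part through the coupling up to the final time, and the control has to cancel this action exactly. We ask for which couplings, and in what time, this can be done.

Let $Y,Z$ be separable complex Hilbert spaces and $X=Y\times Z$. Consider the system
\begin{equation}\label{sys}
\begin{aligned}
\dot y(t)&=A_Yy(t)+A_{YZ}z(t)+b_Yu(t),\\
\dot z(t)&=A_Zz(t)+b_Zu(t).
\end{aligned}
\end{equation}
Here $A_Y,A_Z$ generate $C_0$-semigroups $S_Y(t),S_Z(t)$, the operator $A_{YZ}:Z\to Y$ is bounded, $b=(b_Y,b_Z)\in X$, and $u$ is scalar.

\begin{definition}
System \eqref{sys} is \emph{partially null-controllable on $[0,T]$} if for every initial state in $X$ there is $u\in L^2(0,T)$ for which the mild solution satisfies $y(T)=0$. We call $T_*\in[0,\infty]$ the \emph{minimal time} if this property holds for all $T>T_*$ and fails for all $0<T<T_*$.
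\end{definition}

Complete null-controllability of parabolic systems has been studied by the moment method since \cite{FR}. Formulas for its minimal time are given in \cite{ABGT,BBM}, and the null-controllable data of heat cascades are studied in \cite{LPT}. These works drive the whole state to zero, which is impossible if, for instance, the second equation is an uncontrolled heat equation.

For the partial problem the closest result is due to Shklyar \cite[Theorems 1 and 6]{Sh}. He assumes that $A_Y,A_Z$ have simple eigenvalues, that the generalized eigenvectors of the coupled generator form a Riesz basis, and that a certain series depending on the coupling converges. He then shows that partial null-controllability is equivalent to strong minimality of a family of functions. The series hypothesis is restrictive: for two identical heat equations on an interval, coupled by a coefficient $\alpha(x)$, it holds only for constant $\alpha$ (Remark \ref{Rconst}).

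Ammar Khodja, Chouly and Duprez \cite[Theorem 1.3]{ACD} considered such heat equations with a distributed control in the first one. On $(0,\pi)$ they proved partial null-controllability when the cosine coefficients of $\alpha$ are $O(e^{-cm})$ with $c>\pi$. They also gave a one-dimensional counterexample. We know of no earlier necessary and sufficient condition on $\alpha(x)$.

Our goal is to remove the series hypothesis and to find what replaces it. Throughout we assume:

\smallskip
(I) there are Riesz bases $\{\varphi_j\}$ of $Y$ and $\{\eta_k\}$ of $Z$, finite or infinite, with $A_Y\varphi_j=-\mu_j\varphi_j$ and $A_Z\eta_k=-\nu_k\eta_k$.
\smallskip

This holds in the setting of \cite{Sh}, see Lemma 1 there. Passing to equivalent norms, we take both bases orthonormal. Multiplying states and controls by $e^{-ct}$, we arrange that $\inf\re\mu_j>0$ and $\inf\re\nu_k>0$. Two further conditions are used only where stated:

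\smallskip
(II) $\displaystyle\sum_j\frac1{\re\mu_j}+\sum_{k:\,(b_Z,\eta_k)\neq0}\frac1{\re\nu_k}<\infty$;

(III) $\displaystyle\sum_k|\nu_k|e^{-t\re\nu_k}<\infty$ for every $t>0$.
\smallskip

No gap condition is imposed, either within a spectrum or between the two spectra. The results are as follows.

Under (I) alone, Theorem \ref{T1} gives an exact condition for every $T$, and it contains Shklyar's criterion. Under (I)--(III), Theorem \ref{T2} gives the minimal time. If also $b_Z=0$, Theorem \ref{T3} and Lemma \ref{L3} express this time by explicit series in the eigenvalues and the coefficients of $b_Y$ and $A_{YZ}$. Example 2 shows that an entire coupling coefficient can by itself create any positive minimal time.

Theorems \ref{T4}--\ref{T6} describe all admissible $\alpha\in L^\infty$ for two heat equations of which only the first is controlled. On an interval, for the force $xu(t)$ or a control distributed on finitely many subintervals, the answer is a weighted Bergman condition. In a smooth bounded domain $\Omega$ of dimension at least two, with control region $\omega$, the answer is that $\alpha$ is constant outside $\omega$. For this we assume that $\Omega\setminus\overline\omega$ is connected, that $\partial\omega$ has measure zero, and that $\partial\Omega\setminus\overline\omega$ has a point of nonzero Gauss curvature.

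\section{Coupled evolution systems}

Let $A$ be the generator of \eqref{sys}, $S(t)$ its semigroup, and $P(y,z)=y$. The semigroup is exponentially stable, and
\[
PS(t)(y,z)=S_Y(t)y+S_{YZ}(t)z,\qquad
S_{YZ}(t)z=\int_0^tS_Y(t-s)A_{YZ}S_Z(s)z\,ds .
\]
Denote $c_{jk}=(A_{YZ}\eta_k,\varphi_j)$ and $r_{jk}=\mu_j-\nu_k$.

If the spectra are disjoint, the eigenvector of $A$ with $Z$-component $\eta_k$ has $Y$-component $\sum_jc_{jk}r_{jk}^{-1}\varphi_j$. These vectors contain small divisors. We keep only the modes $\varphi_j$ which decay faster than $\eta_k$. Let $\chi(x)=0$ for $x\le1$, $\chi(x)=x-1$ on $[1,2]$, and $\chi(x)=1$ for $x\ge2$. Put
\[
w_{jk}=\frac{\chi(\re r_{jk})}{r_{jk}}\,c_{jk}\qquad(w_{jk}=0\text{ if }\re r_{jk}\le1).
\]

\begin{lemma}\label{L1}
There is a bounded operator $W:Z\to Y$ with $(W\eta_k,\varphi_j)=w_{jk}$. For every $t>0$ there is a bounded operator $L(t):Z\to Y$ such that
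\begin{equation}\label{split}
S_{YZ}(t)=WS_Z(t)+S_Y(t)L(t).
\end{equation}
Consequently $PS(t)X=S_Y(t)Y+WS_Z(t)Z$.
\end{lemma}

\begin{proof}
We use a standard device from the theory of double operator integrals \cite{BS}. Any $g\in H^1(\mathbb R)$ can be written as $g(x)=\int\gamma(\sigma)e^{i\sigma x}d\sigma$ with $\|\gamma\|_{L^1}\le\|g\|_{H^1}$. For real $\sigma,s$, the matrix $(e^{i\sigma\re r_{jk}+is\im r_{jk}}c_{jk})$ is that of $A_{YZ}$ multiplied on both sides by diagonal unitary operators. Integrating in $\sigma$, we bound the operator norm:
\begin{equation}\label{schur}
\big\|\big(g(\re r_{jk})e^{is\im r_{jk}}c_{jk}\big)_{j,k}\big\|\le\|g\|_{H^1}\|A_{YZ}\|.
\end{equation}

For $s>0$ put $g_s(x)=\chi(x)e^{-sx}$ and $h_s(x)=(1-\chi(x))e^{sx}$. Then
\[
\|g_s\|_{H^1}\le C(s^{-1/2}+s^{1/2})e^{-s},\qquad
\|h_s\|_{H^1}\le C(s^{-1/2}+s^{1/2})e^{2s}.
\]
By \eqref{schur}, the matrices
\begin{align*}
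w_{jk}&=c_{jk}\int_0^\infty g_s(\re r_{jk})e^{-is\im r_{jk}}ds,\\
m_{jk}&:=c_{jk}\int_0^th_s(\re r_{jk})e^{is\im r_{jk}}ds
\end{align*}
define bounded operators $W$ and $M(t)$. Writing $1=\chi+(1-\chi)$, we get
\[
(S_{YZ}(t)\eta_k,\varphi_j)=c_{jk}e^{-\mu_jt}\int_0^te^{r_{jk}s}ds
=w_{jk}(e^{-\nu_kt}-e^{-\mu_jt})+e^{-\mu_jt}m_{jk}.
\]
This is \eqref{split} with $L(t)=M(t)-W$. The last assertion follows because $(y,z)\mapsto(y+L(t)z,z)$ is a bijection of $X$.
\end{proof}

\section{Partial controllability conditions}

\subsection{Conditions at a fixed time}

\begin{definition}
A sequence $\{x_j\}$ in a Hilbert space is \emph{strongly minimal} if there is $C$ such that $\sum|\xi_j|^2\le C\|\sum\xi_jx_j\|^2$ for all finite sequences $\xi$.
\end{definition}

Denote
\[
f_j(t)=(PS(t)b,\varphi_j)
=e^{-\mu_jt}\Big((b_Y,\varphi_j)+\sum_kc_{jk}(b_Z,\eta_k)\int_0^te^{r_{jk}s}ds\Big).
\]

\begin{theorem}\label{T1}
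Assume \textup{(I)} and let $T>0$. System \eqref{sys} is partially null-controllable on $[0,T]$ if and only if both of the following hold:
\begin{enumerate}
\item[(i)] the family $\{e^{\mu_jT}f_j\}$ is strongly minimal in $L^2(0,T)$;
\item[(ii)] there is $C$ such that, for all finite sequences $\xi$,
\[
\sum_ke^{-2T\re\nu_k}\Big|\sum_j\xi_jw_{jk}\Big|^2\le C\int_0^T\Big|\sum_j\xi_jf_j(t)\Big|^2dt .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Phi_Tv=\int_0^TPS(t)b\,v(t)\,dt$, and let $\R_T$ be the range of $\Phi_T$. For the initial state $x_0$ we have $y(T)=PS(T)x_0+\Phi_T(u(T-\cdot))$. By Lemma \ref{L1}, partial null-controllability is equivalent to
\begin{equation}\label{incl}
S_Y(T)Y\subset\R_T\quad\text{and}\quad WS_Z(T)Z\subset\R_T .
\end{equation}
By Douglas' lemma \cite{D}, the range of a bounded operator $K$ lies in $\R_T$ if and only if $\|K^*y\|\le C\|\Phi_T^*y\|$ for all $y$. It suffices to test finite sums $y=\sum\bar\xi_j\varphi_j$, for which $\|\Phi_T^*y\|=\|\sum\xi_jf_j\|_{L^2(0,T)}$. The choice $K=S_Y(T)$ gives (i), and $K=WS_Z(T)$ gives (ii).
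\end{proof}

\begin{corollary}\label{C1}
Assume \textup{(I)} and
\begin{equation}\label{old}
WS_Z(T)Z\subset S_Y(T)Y.
\end{equation}
Then \eqref{sys} is partially null-controllable on $[0,T]$ if and only if \textup{(i)} holds.
\end{corollary}

\begin{proof}
The first inclusion in \eqref{incl} now implies the second.
\end{proof}

\begin{remark}
In the setting of \cite{Sh}, Corollary \ref{C1} is the criterion proved there. Indeed, the family used there is $\{e^{\mu_jT}f_j(T-t)\}$. The hypothesis there is
\[
\sum_j\big|e^{\mu_jT}(S_Z(T)z,\psi_{Zj})\big|^2<\infty\qquad(z\in Z),
\]
where $\psi_j=(\varphi_j,\psi_{Zj})$ are generalized eigenvectors of $A^*$. The Riesz basis property assumed there makes the sequence
\[
e^{\mu_jT}(S(T)(0,z),\psi_j)=e^{\mu_jT}(S_{YZ}(T)z,\varphi_j)+e^{\mu_jT}(S_Z(T)z,\psi_{Zj})
\]
square summable. So the hypothesis says that $S_{YZ}(T)Z\subset S_Y(T)Y$, which is \eqref{old} by \eqref{split}.
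\end{remark}

\subsection{The minimal time}

Let $\Phi v=\int_0^\infty PS(t)b\,v(t)\,dt$ for $v\in L^2(0,\infty)$. The range $\R$ of $\Phi$, with the norm
\[
\|y\|_\R=\min\{\|v\|:\Phi v=y\},
\]
is a Hilbert space continuously embedded in $Y$. We put $\|y\|_\R=\infty$ for $y\notin\R$.

The equation $\Phi v=y$ is the moment problem $\int_0^\infty f_jv=y_j:=(y,\varphi_j)$. Hence, if the Gram matrices $G_n=(\int_0^\infty f_i\bar f_j)_{i,j\le n}$ are invertible,
\[
\|y\|_\R^2=\sup_n\,(G_n^{-1}y^{(n)},y^{(n)}),\qquad y^{(n)}=(y_1,\dots,y_n).
\]
If some $G_n$ is singular, then some $\varphi_j$ lies outside $\R$.

For distinct real exponents the next lemma is due to L.~Schwartz \cite{Sc}. We need complex and repeated exponents, so we give a proof.

\begin{lemma}\label{L2}
Let $\re\lambda_n>0$ and $\sum1/\re\lambda_n<\infty$. Let $E$ be the span of the functions $t^me^{-\lambda t}$, where $m$ is less than the number of occurrences of $\lambda$ in $\{\lambda_n\}$. For every $T>0$ there is $C$ such that $\|p\|_{L^2(0,\infty)}\le C\|p\|_{L^2(0,T)}$ for all $p\in E$.
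\end{lemma}

\begin{proof}
Unmarked norms are those of $L^2(0,\infty)$. Choose $N\ge1$ with $\sum_{n>N}2/\re\lambda_n\le T/4$, and let $E_N$ be the span associated with $\{\lambda_n\}_{n>N}$.

The Fourier transform of $p\in E_N$ is $F(\sigma)=Q(\sigma)/\prod_{n\in J}(\lambda_n+i\sigma)$, where $J$ is a finite set of indices $n>N$ and $Q$ is a polynomial of degree less than $|J|$. Put
\[
\theta(\sigma)=\prod_{n\in J}\frac{\bar\lambda_n-i\sigma}{\lambda_n+i\sigma}.
\]
Then $|\theta|=1$, and $\theta\bar F$ has the same form as $F$, so it is the transform of some $q\in E_N$. Apply Plancherel's identity $2\pi\int t|p|^2dt=\int iF'\bar F\,d\sigma$ to $p$ and to $q$, and add:
\[
\int_0^\infty t(|p|^2+|q|^2)\,dt=\frac1{2\pi}\int_{\mathbb R}\frac{i\theta'}{\theta}|F|^2d\sigma,
\qquad
\frac{i\theta'}\theta=\sum_{n\in J}\frac{2\re\lambda_n}{|\lambda_n+i\sigma|^2}\le\frac T4 .
\]
Thus $\int_{T/2}^\infty|p|^2\le\frac12\|p\|^2$, and $\|p\|^2\le2\|p\|^2_{L^2(0,T/2)}$ on $E_N$.

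Now let $p\in E$. Put $h=T/(2N)$, $p_0=p$ and
\[
p_n(t)=p_{n-1}(t+h)-e^{-\lambda_nh}p_{n-1}(t),\qquad1\le n\le N.
\]
Then $p_N\in E_N$ and $\|p_n\|_{L^2(0,T-nh)}\le2^n\|p\|_{L^2(0,T)}$. In particular $\|p_N\|\le C\|p\|_{L^2(0,T)}$. The recursion also gives
\[
(1-|e^{-\lambda_nh}|)\,\|p_{n-1}\|\le\|p_{n-1}\|_{L^2(0,h)}+\|p_n\|.
\]
Descending from $n=N$ to $n=1$ finishes the proof.
\end{proof}

Denote $w_k=W\eta_k$ and, with $\inf\varnothing=\infty$,
\begin{equation}\label{times}
\begin{aligned}
T_\varphi&=\inf\{t>0:\ \sup\nolimits_je^{-t\re\mu_j}\|\varphi_j\|_\R<\infty\},\\
T_w&=\inf\{t>0:\ \sup\nolimits_ke^{-t\re\nu_k}\|w_k\|_\R<\infty\}.
\end{aligned}
\end{equation}
When all the norms are finite and $\re\nu_k\to\infty$, this means $T_w=\limsup\ln^+\|w_k\|_\R/\re\nu_k$, and similarly for $T_\varphi$.

\begin{theorem}\label{T2}
Assume \textup{(I)--(III)}. Then system \eqref{sys} has the minimal time $T_*=\max(T_\varphi,T_w)$.
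\end{theorem}

\begin{proof}
Apply Lemma \ref{L2} to the sequence of all eigenvalues occurring in (II). Truncating the expansion of $b_Z$ shows that each $f_j$ lies in the closure of $E$ in $L^2(0,\infty)$. Hence $\|\Phi^*y\|\le C\|\Phi_T^*y\|$, and $\R_T=\R$ for every $T>0$ by Douglas' lemma.

If \eqref{incl} holds, then $S_Y(T)$ and $WS_Z(T)$ are bounded as operators into $\R$, by the closed graph theorem. Applying them to $\varphi_j$ and $\eta_k$ gives $T\ge T_\varphi$ and $T\ge T_w$.

Conversely, if $T>T_\varphi$, then $\sum_je^{-T\re\mu_j}\|\varphi_j\|_\R<\infty$ by (II). If $T>T_w$, then $\sum_ke^{-T\re\nu_k}\|w_k\|_\R<\infty$ by (III). So the expansions of $S_Y(T)y$ and $WS_Z(T)z$ converge in $\R$, and \eqref{incl} holds.
\end{proof}

\section{The case $b\in Y$}

Let $b_Z=0$. We show that the differences $\mu_j-\nu_k$ then disappear from the answer. Denote $\Lambda=-A_Y$, $b_j=(b_Y,\varphi_j)$ and
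\[
g_k=\Lambda^{-1}A_{YZ}\eta_k=\sum_j\frac{c_{jk}}{\mu_j}\varphi_j .
\]
Thus $g_k$ is the equilibrium of the first equation when $u=0$ and $z$ is frozen at $\eta_k$. Define $T_g$ as $T_w$ in \eqref{times}, with $g_k$ in place of $w_k$.

For Section \ref{Sdist} we also allow $b_Yu$ to be replaced by $Bu$, where $B$ is a bounded operator from a Hilbert space $U$ to $Y$. Controls then take values in $U$, and $\Phi v=\int_0^\infty S_Y(t)Bv(t)\,dt$. The other definitions are unchanged.

\begin{theorem}\label{T3}
Let $b_Z=0$, and assume \textup{(I)}, \textup{(III)} and one of the following:
\begin{enumerate}
\item[(a)] the control is one-dimensional and $\sum1/\re\mu_j<\infty$;
\item[(b)] the equation $\dot y=A_Yy+Bu$ is null-controllable in every positive time.
\end{enumerate}
Then the minimal time is $T_*=\max(T_\varphi,T_g)$. In case \textup{(b)}, $T_\varphi=0$.
\end{theorem}

\begin{proof}
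In case (b) we have $S_Y(T)Y\subset\R_T$ for all $T$. Since $\Phi v=\Phi_Tv+S_Y(T)\Phi(v(T+\cdot))$, it follows that $\R_T=\R$, as in \cite{Se}. The proof of Theorem \ref{T2} then gives $T_\varphi=0$ and $T_*=T_w$. In both cases it remains to show that
\begin{equation}\label{max}
\max(T_\varphi,T_w)=\max(T_\varphi,T_g).
\end{equation}

We may assume $T_\varphi<\infty$. Fix $t>T_\varphi$, so that $S_Y(t):Y\to\R$ is bounded. The map $\Phi$ intertwines the right shift of $L^2(0,\infty)$ with $S_Y$. Hence $S_Y$ is a $C_0$-semigroup of contractions on $\R$; its action on the reachable space is also the starting point of \cite{ELT}. It follows that $\Lambda^{-1}=\int_0^tS_Y(s)\,ds+S_Y(t)\Lambda^{-1}$ is bounded on $\R$.

Fix $\delta\in(0,1)$ and write $\rho_k=\re\nu_k$. Let
\[
J_k=\{j:\re\mu_j>(1+\delta)\rho_k+2\},
\]
and let $\Pi_k$ be the orthogonal projection onto the closed span of $\{\varphi_j\}_{j\in J_k}$. Inverting $S_Y(t)$ on the remaining modes gives
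\begin{equation}\label{low}
\|(I-\Pi_k)y\|_\R\le Ce^{t(1+\delta)\rho_k}\|y\|_Y .
\end{equation}
On $\Pi_kY$ the operator $\Lambda-\nu_k$ has an inverse of norm at most $1/2$. We claim that, for every $\varepsilon>0$ and all $k$,
\begin{equation}\label{high}
\|(\Lambda-\nu_k)^{-1}y\|_\R\le C_\varepsilon e^{\varepsilon\rho_k}\|y\|_\R,\qquad y\in\R\cap\Pi_kY .
\end{equation}

In case (b), $S_Y(\varepsilon):Y\to\R$ is bounded, and the claim follows from
\[
(\Lambda-\nu_k)^{-1}y=\int_0^\varepsilon e^{\nu_ks}S_Y(s)y\,ds+e^{\nu_k\varepsilon}S_Y(\varepsilon)(\Lambda-\nu_k)^{-1}y .
\]

In case (a) we have $(\Phi v,\varphi_j)=b_j\hat v(\mu_j)$, where the Laplace transform $\hat v$ ranges over the Hardy space $H^2$ of the right half-plane. Put
\[
\Theta(\lambda)=\prod_{j\in J_k}\frac{1-\lambda/\mu_j}{1+\lambda/\bar\mu_j},\qquad
m(\lambda)=\frac{1-\Theta(\lambda)/\Theta(\nu_k)}{\lambda-\nu_k}.
\]
In the half-plane $|\Theta|\le1$. So $|m|\le2/(\rho_k|\Theta(\nu_k)|)$ outside the disc $|\lambda-\nu_k|<\rho_k$, and also inside it by the maximum principle. Moreover $m(\mu_j)=1/(\mu_j-\nu_k)$ for $j\in J_k$. Thus, if $y=\Phi v\in\Pi_kY$, the control with transform $m\hat v$ produces $(\Lambda-\nu_k)^{-1}y$. Since $|\mu_j-\nu_k|\ge\frac\delta2\re\mu_j$ for $j\in J_k$,
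\[
|\Theta(\nu_k)|^{-2}=\prod_{j\in J_k}\Big(1+\frac{4\rho_k\re\mu_j}{|\mu_j-\nu_k|^2}\Big)
\le\exp\Big(\frac{16\rho_k}{\delta^2}\sum_{\re\mu_j>\rho_k}\frac1{\re\mu_j}\Big).
\]
The last sum tends to zero as $\rho_k\to\infty$, and \eqref{high} follows.

Comparing coefficients, we find
\[
\Pi_kg_k=(I-\nu_k\Lambda^{-1})\Pi_kw_k,\qquad
\Pi_kw_k=\big(I+\nu_k(\Lambda-\nu_k)^{-1}\big)\Pi_kg_k .
\]
The sequences $\{w_k\}$ and $\{g_k\}$ are bounded in $Y$, and $|\nu_k|\le C_\varepsilon e^{\varepsilon\rho_k}$ by (III). Hence \eqref{low} and \eqref{high} give
\[
\|w_k\|_\R\le Ce^{2\varepsilon\rho_k}\big(\|g_k\|_\R+e^{t(1+\delta)\rho_k}\big),
\]
with $C$ independent of $k$. The same holds with $w_k$ and $g_k$ interchanged, by the boundedness of $\Lambda^{-1}$ on $\R$. Letting $\varepsilon,\delta\to0$ and $t\to T_\varphi$, we obtain \eqref{max}.
\end{proof}

In case (a), if some $b_j$ vanishes or two of the $\mu_j$ coincide, then some $\varphi_j\notin\R$ and $T_*=\infty$. Otherwise classical formulas make both times explicit.

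\begin{lemma}\label{L3}
In case \textup{(a)}, let the $\mu_j$ be distinct and all $b_j\ne0$. Then
\begin{align}
\|\varphi_j\|_\R&=\frac{\sqrt{2\re\mu_j}}{|b_j|}\prod_{i\ne j}\Big|\frac{\mu_j+\bar\mu_i}{\mu_j-\mu_i}\Big|,\label{phi}\\
\|g_k\|_\R^2&=\sum_n2\re\mu_n\,\bigg|\sum_{j\le n}\frac{c_{jk}}{\mu_jb_j}\,
\frac{\prod_{i<n}(\mu_j+\bar\mu_i)}{\prod_{i\le n,\,i\ne j}(\mu_j-\mu_i)}\bigg|^2 .\label{gk}
\end{align}
\end{lemma}

\begin{proof}
The equality $\Phi v=\varphi_j$ means that $\hat v(\mu_j)=1/b_j$ and that $\hat v$ is divisible by the Blaschke product with zeros $\mu_i$, $i\neq j$. The functional $v\mapsto\hat v(\mu_j)$ has norm $(2\re\mu_j)^{-1/2}$. This gives \eqref{phi}.

The Takenaka--Malmquist functions $\ell_n$, defined by
\[
\hat\ell_n(\lambda)=\frac{\sqrt{2\re\mu_n}}{\lambda+\mu_n}\prod_{i<n}\frac{\lambda-\bar\mu_i}{\lambda+\mu_i},
\]
are orthonormal in $L^2(0,\infty)$. By partial fractions,
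\[
\ell_n(t)=\sqrt{2\re\mu_n}\sum_{j\le n}\frac{\prod_{i<n}(\mu_j+\bar\mu_i)}{\prod_{i\le n,\,i\ne j}(\mu_j-\mu_i)}e^{-\mu_jt}.
\]
This triangular relation is invertible. So the equations $\hat v(\mu_j)=c_{jk}/(\mu_jb_j)$ amount to prescribing all the numbers $\int\ell_nv$. Bessel's inequality and the Riesz--Fischer theorem give \eqref{gk}.
\end{proof}

\begin{remark}
For $b_Z=0$, the number $T_\varphi$ is the null-control time of the first equation alone, of the kind computed in \cite{ABGT}. The contribution of the coupling is $T_g$.

If the $\mu_j$ are real and $\sum1/\mu_j=\infty$, the functions $e^{-\mu_jt}$ are not minimal, by the M\"untz--Sz\'asz theorem, and (i) fails for every $T$. Thus, for real $\mu_j$, a one-dimensional control and $b_Z=0$, the minimal time is determined under (I) and (III) alone.
\end{remark}

\subsection{Example 1}

Let $d>0$, $\alpha\in L^\infty(0,\pi)$ and $\beta\in L^2(0,\pi)$. Consider
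\begin{equation}\label{heat}
y_t=y_{xx}+\alpha(x)z+\beta(x)u(t),\qquad z_t=d\,z_{xx}
\end{equation}
on $(0,\pi)$, with homogeneous Dirichlet conditions and $Y=Z=L^2(0,\pi)$. Here $\varphi_j=\eta_j=\sqrt{2/\pi}\sin jx$, $\mu_j=j^2$, $\nu_k=dk^2$, and
\[
c_{jk}=a_{|j-k|}-a_{j+k},\qquad a_m=\frac1\pi\int_0^\pi\alpha(x)\cos mx\,dx .
\]
By Euler's product for the sine, \eqref{phi} becomes
\begin{equation}\label{sinh}
\|\varphi_j\|_\R=\frac{\sqrt2\,\sinh\pi j}{\pi|b_j|}.
\end{equation}

\begin{remark}\label{Rconst}
Let $d=1$. If \eqref{old} holds, then $S_Y(T)^{-1}WS_Z(T)$ is bounded. Therefore
\[
|a_m-a_{2k+m}|\le C(2km+m^2)e^{-(2km+m^2)T},\qquad k,m\ge1.
\]
Letting $k\to\infty$ gives $a_m=0$. So the series hypothesis of \cite{Sh} forces $\alpha$ to be constant.
\end{remark}

For a bounded open interval $I$, let $D_I\subset\mathbb C$ be the open square with diagonal $I$. Let $A^2(D_I)$ be the space of holomorphic functions in $L^2(D_I)$. We use the following theorem of Hartmann and Orsoni \cite{HO}: \emph{the states reachable from rest, in any given positive time, by the heat equation on $I$ with $L^2$ Dirichlet data at both ends are exactly the restrictions to $I$ of the functions in $A^2(D_I)$.}

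Let $\Psi_Iu$ be the state at time $0$ produced by Dirichlet data $u\in L^2(\mathbb R_-;\mathbb C^2)$, where $\mathbb R_-=(-\infty,0)$. The data before time $-1$ contribute an entire function. So, by the closed graph theorem,
\begin{equation}\label{HO}
\Psi_I:L^2(\mathbb R_-;\mathbb C^2)\to A^2(D_I)\ \text{ is bounded and onto.}
\end{equation}

We take the control profile of \cite[Example 1]{Sh}.

\begin{theorem}\label{T4}
Let $\beta(x)=x$ and $D=D_{(-\pi,\pi)}$. If the odd extension of $\alpha(x)\sin x$ agrees a.e.\ with a function in $A^2(D)$, then \eqref{heat} is partially null-controllable on $[0,T]$ for every $T>0$. Otherwise this holds for no $T>0$.
\end{theorem}

\begin{proof}
We have $b_j=\sqrt{2\pi}(-1)^{j+1}/j$, so $T_\varphi=0$ by \eqref{sinh}. Since $j^2b_j=-\pi\varphi_j'(\pi)$, the odd extension of the distribution $-(\Phi v)''$ is the state produced on $(-\pi,\pi)$ by the Dirichlet data $\pm\pi v(-t)$ at $\pm\pi$. Taking odd parts in \eqref{HO}, we see that $y\mapsto-y''$ is an isomorphism of $\R\subset H^1_0(0,\pi)$ onto the odd functions in $A^2(D)$.

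Hence $\|g_k\|_\R$ is comparable to $\|\alpha\sin k\zeta\|_{A^2(D)}$, and the two are infinite together. If the condition of the theorem fails, then $g_1\notin\R$ and $T_g=\infty$. If it holds, we use the bound
\begin{equation}\label{cheb}
\Big|\frac{\sin k\zeta}{\sin\zeta}\Big|=\Big|\sum_{l=0}^{k-1}e^{i(k-1-2l)\zeta}\Big|\le ke^{\pi k},\qquad|\im\zeta|\le\pi .
\end{equation}
It gives $\|g_k\|_\R\le Cke^{\pi k}$, so $T_g=0$. Theorem \ref{T3} completes the proof.
\end{proof}

For instance, $\alpha=x^2$ is admissible, although its cosine coefficients decay only like $m^{-2}$. The coefficient $\alpha=x$ is not admissible. The coefficient $1/(x^2+a^2)$, $a>0$, is admissible exactly when $a>\pi$.

\subsection{Example 2}

Fix $\kappa>0$. In \eqref{heat} take $d=1$ and the entire functions
\[
\beta=\sum_{j\ge1}e^{-j^{5/3}}\varphi_j,\qquad
\alpha=2\sum_{m\ge1}a_m\cos mx,\quad a_m=e^{-m^{5/3}-\kappa m^{4/3}}.
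\]
By \eqref{sinh}, $T_\varphi=0$, so the family in (i) is strongly minimal for every $T>0$. We show that nevertheless
\[
T_*=\frac{25}{36\kappa}.
\]
We use the inequalities
\[
\tfrac53km^{2/3}\le(k+m)^{5/3}-m^{5/3}\le\tfrac53km^{2/3}+\tfrac53k^{5/3}.
\]

We have $\alpha\sin kx=\sum_ma_m(\sin(k+m)x+\sin(k-m)x)$. So \eqref{sinh} gives, for $0<\varepsilon<\kappa$,
\begin{align*}
\|g_k\|_\R&\le2\sum_ma_me^{\pi(k+m)+(k+m)^{5/3}}
\le e^{o(k^2)}\sum_me^{\frac53km^{2/3}-\kappa m^{4/3}+\pi m}\\
&\le\exp\Big(\frac{25k^2}{36(\kappa-\varepsilon)}+o(k^2)\Big)\sum_me^{\pi m-\varepsilon m^{4/3}}.
\end{align*}

On the other hand, $|y_j|\le|b_j|\,\|y\|_\R$ by the Cauchy--Schwarz inequality, and $c_{k+m,k}\ge a_m/2$. Therefore
\[
\|g_k\|_\R\ge\frac{1}{2(k+m)^2}\,e^{\frac53km^{2/3}-\kappa m^{4/3}},\qquad m\ge1 .
\]
For $m=\lceil(5k/(6\kappa))^{3/2}\rceil$ the exponent is $25k^2/(36\kappa)+O(1)$. Thus $T_g=25/(36\kappa)$, and Theorem \ref{T3} gives the assertion.

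\section{The case $b\in Z$: Example 3}

Theorem \ref{T2} also applies when the control reaches $y$ only through $z$. On $(0,\pi)$, with homogeneous Dirichlet conditions, consider
\[
y_t=y_{xx}+z,\qquad z_t=d\,z_{xx}+\beta(x)u(t),
\]
where $d>0$, $d\neq1$, $\beta\in L^2(0,\pi)$, and all $\beta_j=(\beta,\varphi_j)$ are nonzero. Here $f_j(t)=\beta_j(e^{-j^2t}-e^{-dj^2t})/((d-1)j^2)$, so
\[
\int_0^\infty f_jv\,dt=\frac{\beta_j}{(d-1)j^2}\int_0^\infty e^{-j^2t}\big(v(t)-d^{-1}v(t/d)\big)dt .
\]
The map $v\mapsto d^{-1}v(\cdot/d)$ is $d^{-1/2}$ times a unitary operator. Hence $v\mapsto v-d^{-1}v(\cdot/d)$ is an isomorphism of $L^2(0,\infty)$. By \eqref{sinh}, $\|\varphi_j\|_\R$ is comparable to $j^2e^{\pi j}/|\beta_j|$.

Each $w_k$ is a multiple of $\varphi_k$. It is zero if $d>1$, and it equals $\varphi_k/((1-d)k^2)$ for large $k$ if $d<1$. Theorem \ref{T2} gives
\[
T_*=\frac1{\min(1,d)}\,\limsup_{j\to\infty}\frac{\ln(1/|\beta_j|)}{j^2}.
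\]
The arithmetic nature of $d$ plays no role. By contrast, if $\sqrt d$ is rational, $A^*$ has a two-dimensional eigenspace, and complete null-controllability fails for every $T$.

\section{The case of a distributed control}\label{Sdist}

Let $\Omega\subset\mathbb R^N$ be a bounded connected open set with $C^\infty$ boundary. Let $\omega\subset\Omega$ be open and nonempty, $\alpha\in L^\infty(\Omega)$ and $d>0$. Consider
\begin{equation}\label{dist}
y_t=\Delta y+\alpha(x)z+1_\omega u(t,x),\qquad z_t=d\,\Delta z,
\end{equation}
with $y=z=0$ on $\partial\Omega$ and $Y=Z=U=L^2(\Omega)$. For $d=1$ this is the system of \cite[Theorem 1.3]{ACD}. Now $\varphi_k=\eta_k$ are the Dirichlet eigenfunctions and $\nu_k=d\mu_k$.

The heat equation is null-controllable from $\omega$ in every positive time \cite{LR}, and (III) follows from Weyl's law. So Theorem \ref{T3}(b) gives
\begin{equation}\label{Tg}
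T_*=T_g,\qquad\text{where}\quad-\Delta g_k=\alpha\varphi_k,\quad g_k|_{\partial\Omega}=0 .
\end{equation}

\subsection{Example 4: one space dimension}

Let $\Omega=(0,\pi)$, and let $\omega$ be a finite union of open intervals which is not dense in $\Omega$. Extend $\alpha$ to an even $2\pi$-periodic function. On the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, the complement of $\overline\omega\cup(-\overline\omega)$ consists of finitely many arcs with disjoint closures. We call them \emph{gaps} and regard each as an interval of $\mathbb R$.

Denote by $A^2_1(D_I)$ the space of holomorphic functions $F$ on $D_I$ for which $|F(\zeta)|^2\dist(\zeta,\partial D_I)$ is integrable over $D_I$. For an interval or circle $G$, put
\[
H^{1,2}(G)=H^1(\mathbb R_-;L^2(G))\cap L^2(\mathbb R_-;H^2(G)).
\]
We need an auxiliary version of \eqref{HO} for smoother data, which we deduce from it by interpolation. For related descriptions of reachable states see \cite{KNT,CR}.

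\begin{lemma}\label{L4}
A function $F$ on $I$ equals $h(0)$ for some solution $h\in H^{1,2}(I)$ of the heat equation if and only if $F$ extends holomorphically to $D_I$ with $F''\in A^2_1(D_I)$.
\end{lemma}

\begin{proof}
Centre $I$ at $0$ and write $D=D_I$, $\Psi=\Psi_I$. A solution belongs to $H^{1,2}(I)$ exactly when its Dirichlet data belong to $H^{3/4}(\mathbb R_-)=(L^2,H^1)_{3/4,2}$; see \cite[Chapter 4]{LM}. For $u\in H^1(\mathbb R_-;\mathbb C^2)$, differentiation in time gives
\begin{equation}\label{psi}
\Psi u\in H^1(I),\qquad(\Psi u)|_{\partial I}=u(0),\qquad(\Psi u)''=\Psi u'.
\end{equation}
Put $r_n=1-2^{-n}$ and, for holomorphic $F$, $\epsilon_n=\|F''\|_{L^2(r_nD)}$, $n\ge1$. Then $F''\in A^2_1(D)$ if and only if $\sum2^{-n}\epsilon_n^2<\infty$.

Let $F=\Psi u$ with $u\in H^{3/4}$. By the $K$-method of interpolation, there are decompositions $u=p_n+q_n$ with
\[
\sum8^n\big(\|p_n\|_{L^2}+4^{-n}\|q_n\|_{H^1}\big)^2<\infty .
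\]
Cauchy's estimates, \eqref{HO} and \eqref{psi} give $\epsilon_n\le C(4^n\|p_n\|_{L^2}+\|q_n\|_{H^1})$. Hence $\sum2^{-n}\epsilon_n^2<\infty$.

Conversely, let $F''\in A^2_1(D)$. By Taylor's formula, $F=\sum_{n\ge0}F_n$ in $D$, where $F_0(\zeta)=F(\zeta/2)+\frac\zeta2F'(\zeta/2)$ and
\[
F_n(\zeta)=\zeta^2\int_{r_n}^{r_{n+1}}(1-r)F''(r\zeta)\,dr,\qquad n\ge1 .
\]
The function $F_0$ is holomorphic in $2D$. For $n\ge1$, the function $F_n$ is holomorphic in $(r_{n+2}/r_{n+1})D$, which contains a $c2^{-n}$-neighbourhood of $\overline D$. Its $L^2$ norm there is at most $C4^{-n}\epsilon_{n+2}$. Put
\[
M_n=\|F_n\|_{L^2(D)}+4^{-n}\|F_n''\|_{L^2(D)}+2^{-n}\max_{\partial I}|F_n|.
\]
Cauchy's estimates give $M_n\le C4^{-n}\epsilon_{n+2}$ for $n\ge1$, so $\sum8^nM_n^2<\infty$.

Let $\lambda=4^n$. By \eqref{HO}, choose $v_n$ with $\Psi v_n=\lambda F_n-F_n''$ and $\|v_n\|\le C\lambda M_n$. Define
\[
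u_n(t)=e^{\lambda t}F_n|_{\partial I}+\int_t^0e^{\lambda(t-s)}v_n(s)\,ds,\qquad t\le0 .
\]
Then $\lambda u_n-u_n'=v_n$ and $\|u_n\|_{L^2}+4^{-n}\|u_n\|_{H^1}\le CM_n$. By \eqref{psi}, the function $G=\Psi u_n-F_n$ lies in $H^1_0(I)$ and satisfies $\lambda G=G''$. Hence $G=0$. By the $J$-method of interpolation, $u=\sum u_n$ belongs to $H^{3/4}$, and $\Psi u=F$.
\end{proof}

\begin{theorem}\label{T5}
Let $\Omega=(0,\pi)$, and let $\omega$ be a nonempty finite union of open intervals, not dense in $\Omega$. If on every gap $I$ the function $\alpha$ agrees a.e.\ with an element of $A^2_1(D_I)$, then \eqref{dist} is partially null-controllable on $[0,T]$ for every $T>0$. Otherwise this holds for no $T>0$.
\end{theorem}

\begin{proof}
Extend states to odd functions on $\mathbb T$. By maximal regularity, $\R$ consists of the values $h(0)$ of the odd functions $h\in H^{1,2}(\mathbb T)$ which solve the heat equation on every gap. We claim that
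\begin{equation}\label{Rw}
\R=\{F\in H^1(\mathbb T)\text{ odd}:\ F''|_I\in A_1^2(D_I)\text{ for every gap }I\}.
\end{equation}

Lemma \ref{L4} gives the inclusion $\subset$. Given $F$ in the right-hand side, take the solutions which the lemma provides on the gaps, and extend them to $h_1\in H^{1,2}(\mathbb T)$. On each arc $J$ between gaps, $F-h_1(0)$ belongs to $H_0^1(J)=[H_0^2(J),L^2(J)]_{1/2}$. By the trace theorem \cite[Chapter 1]{LM}, it is the value at $t=0$ of a function in $L^2(\mathbb R_-;H_0^2(J))\cap H^1(\mathbb R_-;L^2(J))$. Extend these functions by zero, add them to $h_1$, and take the odd part. This proves \eqref{Rw}. By the closed graph theorem, $\|F\|_\R$ is equivalent to $\|F\|_{H^1}+\sum_I\|F''\|_{A^2_1(D_I)}$.

If $\alpha\sin\zeta\notin A_1^2(D_I)$ for some gap, then $g_1\notin\R$ and $T_g=\infty$. Otherwise \eqref{cheb} gives $\|g_k\|_\R\le Cke^{\pi k}$, and $T_g=0$.

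Finally, $\sin\zeta$ has a zero in $\overline{D_I}$ only if $I$ is centred at a multiple of $\pi$. That point is then its only zero there, and $\alpha\sin\zeta$ is odd about it. So $\alpha\sin\zeta\in A^2_1(D_I)$ if and only if $\alpha\in A_1^2(D_I)$. We conclude by \eqref{Tg}.
\end{proof}

The sufficient condition of \cite{ACD} makes $\alpha$ bounded and holomorphic in a strip containing all the squares $D_I$. The counterexample given there has corners outside $\overline\omega$. Both conclusions on partial null-controllability thus follow from Theorem \ref{T5}, the second after rescaling.

\subsection{Example 5: several space dimensions}

Denote $\Gamma=\partial\Omega\setminus\overline\omega$ and
\[
\mathcal D=\bigcap_nD(\Lambda^n)=\{\phi\in C^\infty(\overline\Omega):\ \Delta^n\phi|_{\partial\Omega}=0\text{ for all }n\ge0\}.
\]
We use the theorem of Kotake and Narasimhan \cite{KN}: \emph{a smooth function $F$ on an open set $V$ is real analytic if}
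\begin{equation}\label{iter}
\|\Delta^nF\|_{L^2(V)}\le C^{n+1}(2n)!\qquad(n\ge0).
\end{equation}

\begin{lemma}\label{L5}
Every $F\in\R$ is smooth on $\overline\Omega\setminus\overline\omega$ and satisfies $\Delta^nF=0$ on $\Gamma$ for all $n\ge0$. It satisfies \eqref{iter} on every open $V\subset\Omega$ with $\dist(V,\omega)>0$.
\end{lemma}

\begin{proof}
Since $\R=\R_1$, we have $F=\int_0^1\phi(t)\,dt$ with $\phi(t)=e^{t\Delta}1_\omega v(t)\in\mathcal D$. The Davies--Gaffney estimate for complex times \cite{CS} states that
\[
\|1_Ve^{\zeta\Delta}1_\omega\|_{L^2\to L^2}\le\exp\Big(-\frac{\dist(V,\omega)^2}4\re\frac1\zeta\Big),\qquad\re\zeta>0 .
\]
Cauchy's formula on the circle $|\zeta-t|=t/2$ gives
\[
\|\Delta^n\phi(t)\|_{L^2(V)}\le n!\,(2/t)^ne^{-c/t}\|v(t)\|\le C^nn!^2\|v(t)\| .
\]
By local elliptic estimates up to the boundary, the integral defining $F$ converges in $C^\infty(\overline\Omega\setminus\overline\omega)$. All the assertions follow by integration in $t$.
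\end{proof}

\begin{theorem}\label{T6}
Let $N\ge2$, with $\Omega$ and $\omega$ as in \eqref{dist}. Suppose that $\Omega\setminus\overline\omega$ is connected, that $\partial\omega$ has measure zero, and that the second fundamental form of $\partial\Omega$ is nondegenerate at some point of $\Gamma$. If $\alpha$ is a.e.\ constant on $\Omega\setminus\omega$, then \eqref{dist} is partially null-controllable on $[0,T]$ for every $T>0$. Otherwise this holds for no $T>0$.
\end{theorem}

The curvature assumption always holds when $\overline\omega\subset\Omega$: take a point of $\partial\Omega$ farthest from the origin.

\begin{proof}
If $\alpha=c$ a.e.\ outside $\omega$, the term $(\alpha-c)z$ can be absorbed in the control, so we may take $\alpha\equiv c$. Then $g_k=c\varphi_k/\mu_k$ and $T_g\le T_\varphi/d=0$.

Suppose now that \eqref{dist} is partially null-controllable on some $[0,T]$. By \eqref{Tg}, every $g_k$ lies in $\R$. So the conclusions of Lemma \ref{L5} hold for every $\alpha\varphi_k=-\Delta g_k$.

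\smallskip
1) \emph{Commutators.} The first eigenfunction $\varphi_1$ is positive and analytic in $\Omega$, and its normal derivative does not vanish. Dividing $\alpha\varphi_1$ by $\varphi_1$, we see that, after a change on a null set, $\alpha$ is smooth on $\overline\Omega\setminus\overline\omega$ and analytic in $\Omega\setminus\overline\omega$.

The eigenfunction expansion of $\phi\in\mathcal D$ converges in $C^\infty(\overline\Omega)$. Hence $\Delta^n(\alpha\phi)=0$ on $\Gamma$ for all $n$. Define $Q_0=\alpha$ and $Q_{n+1}=\Delta Q_n-Q_n\Delta$. Since $\Delta\mathcal D\subset\mathcal D$,
\begin{equation}\label{Q}
Q_n\phi=0\ \text{ on }\Gamma\qquad(\phi\in\mathcal D,\ n\ge0).
\end{equation}
By induction, $Q_n$ is a differential operator of the form
\[
Q_n=2^n\sum_{|\gamma|=n}\frac{n!}{\gamma!}(\partial^\gamma\alpha)\,\partial^\gamma+\text{terms of order less than }n .
\]

\smallskip
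2) \emph{Symmetry of the Taylor series.} Let $\mathbf n$ be the inner unit normal, and regard $\nabla^n\alpha$ as a symmetric $n$-linear form on $\mathbb R^N$. We claim that, on $\Gamma$,
\begin{equation}\label{sym}
\nabla^n\alpha[e_1,\dots,e_{n-q},\underbrace{\mathbf n,\dots,\mathbf n}_{q}]=0
\quad\text{for odd $q$ and tangent vectors }e_i .
\end{equation}

Take Cartesian coordinates centred at a point of $\Gamma$, with the $x_N$-axis along $\mathbf n$. Let $\gamma=(\gamma',q)$, with $q$ odd and $|\gamma|=n$. It is enough to find $\phi\in\mathcal D$ with
\begin{equation}\label{jet}
\phi(x)=x^\gamma+O(|x|^{n+1}),
\end{equation}
for then \eqref{Q} at the origin reads $2^nn!\,\partial^\gamma\alpha(0)=0$.

Let $r$ be the distance from $x$ to $\partial\Omega$, and let $s$ be the first $N-1$ coordinates of the nearest boundary point. Then $(s,r)=x+O(|x|^2)$. With $\phi_m=\partial_r^m\phi|_{r=0}$ we have
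\[
\Delta^l\phi|_{r=0}=\phi_{2l}+\sum_{m<2l}P_{lm}\phi_m,
\]
where $P_{lm}$ is a differential operator in $s$ of order at most $2l-m$. For odd $m$ its order is at most $2l-m-1$, because in these coordinates the principal symbol of $\Delta^l$ is even in the variable dual to $r$.

Let $\phi_q$ be $q!\,s^{\gamma'}$ times a cut-off equal to $1$ near $0$, and let $\phi_m=0$ for the other odd $m$. Define $\phi_0=0$ and, recursively, $\phi_{2l}=-\sum_{m<2l}P_{lm}\phi_m$. The bounds on the orders give, by induction, $\phi_{2l}=O(|s|^{n+1-2l})$ for $2l\le n$. All $\phi_m$ are supported in the support of the cut-off. By Borel's lemma they are the normal derivatives of some $\phi\in C^\infty(\overline\Omega)$ supported near the origin. This $\phi$ lies in $\mathcal D$ and satisfies \eqref{jet}.

\smallskip
3) \emph{Use of the curvature.} Let $\Gamma_0\subset\Gamma$ be a nonempty connected relatively open set on which the second fundamental form is nondegenerate. We show by induction that $\nabla^m\alpha=0$ on $\Gamma_0$ for all $m\ge1$. Below, $e$ is a tangent vector field and $\partial_e$ is the derivative along it.

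By \eqref{sym}, $\nabla\alpha[\mathbf n]=0$. Differentiation gives
\[
\nabla^2\alpha[e,\mathbf n]+\nabla\alpha[\partial_e\mathbf n]=0.
\]
The first term vanishes by \eqref{sym}, and the vectors $\partial_e\mathbf n$ fill the tangent space. Hence $\nabla\alpha=0$ on $\Gamma_0$.

Let $m\ge2$ and $\nabla^{m-1}\alpha=0$ on $\Gamma_0$. Then $\nabla^m\alpha$ vanishes on $\Gamma_0$ whenever one of its arguments is tangent. Only $\vartheta=\nabla^m\alpha[\mathbf n,\dots,\mathbf n]$ remains. For odd $m$ it vanishes by \eqref{sym}. For even $m$, differentiate the identity $\nabla^m\alpha[e,\mathbf n,\dots,\mathbf n]=0$ along $e$. The terms containing $\partial_e\mathbf n$ have a tangent argument and vanish, so
\[
\nabla^{m+1}\alpha[e,e,\mathbf n,\dots,\mathbf n]+\vartheta\,(\partial_ee\cdot\mathbf n)=0 .
\]
The first term has $m-1$ normal arguments and vanishes by \eqref{sym}. The factor $\partial_ee\cdot\mathbf n$ is the second fundamental form at $(e,e)$, and at any given point it is nonzero for a suitable $e$. Hence $\vartheta=0$.

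\smallskip
4) \emph{Continuation.} By step 3, $\alpha$ equals a constant $c$ on $\Gamma_0$, and $F=(\alpha-c)\varphi_1$ vanishes there to infinite order. Extend $F$ by zero outside $\Omega$. In a small ball centred on $\Gamma_0$, the extension is smooth and satisfies \eqref{iter}, so it is analytic. It vanishes on an open part of the ball, hence on the whole ball. Thus $\alpha=c$ on an open subset of $\Omega\setminus\overline\omega$. By analyticity and connectedness, $\alpha=c$ on $\Omega\setminus\overline\omega$, and so a.e.\ on $\Omega\setminus\omega$.
\end{proof}

\section{Conclusion}

When each diagonal generator has a Riesz basis of eigenvectors, partial null-controllability of \eqref{sys} is equivalent to strong minimality together with one inequality for the truncated coupling $W$. The series hypothesis of \cite{Sh} describes a case in which this inequality follows from strong minimality. Under (II) and (III) each of the two conditions has its own threshold, and the minimal time is the larger one.

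For heat equations the condition on the coupling can impose holomorphy on a square, create a positive minimal time, or, under the geometric assumptions of Theorem \ref{T6}, exclude every coefficient which is not constant outside the control region.

Theorems \ref{T2} and \ref{T3} assert nothing at $T=T_*$; for a one-dimensional control that time is covered by the less explicit Theorem \ref{T1}. In dimension $N\ge2$ we have not described the admissible coefficients when the assumptions of Theorem \ref{T6} fail, for example when $\omega$ is a neighbourhood of the whole boundary.

\end{document}
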